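\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\nbb}{\mathbb{N}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\zbb}{\mathbb{Z}}
\newcommand{\tbb}{\mathbb{T}}

\title{Bounded exchangeability from first moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph process joins the atoms of a locally finite point process by
conditionally independent edges, with probabilities given by a symmetric kernel
$W$. Rinke and Weber proved that every nontrivial bounded restriction of a
boundedly exchangeable graph process determines an infinite jointly exchangeable
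adjacency matrix, unique in distribution. We give a short proof. Conditionally
on the window containing exactly two vertices, the mean vertex measure and the
mean edge measure identify the vertex law and, almost everywhere, the kernel of
every i.i.d.\ representation. This removes the extension, disintegration and
transfer arguments of the original proof. The same moment formula, combined with
the doubling map, gives a short proof of their other structural theorem: the
edge measure of a Poisson graph process with diffuse intensity is jointly
exchangeable if and only if $W$ is almost everywhere constant.
\end{abstract}

\vspace{0.2cm}
\noindent\textbf{Keywords:} Random graphs, exchangeable arrays, graphons, point
processes, mean measures

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C80, 60G09;
secondary 60G55.

\section{Introduction}

A random graph on $\nbb$ is exchangeable when renumbering its vertices does not
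change its law. Spatial graphs in infinite volume typically lack this symmetry,
because each vertex has only finitely many neighbours. Inside a bounded window,
however, the points of a Poisson process form an i.i.d.\ sample of random size,
and the graph on them resembles the initial part of an exchangeable graph.

\citet{RinkeWeber2026} make this precise through the notion of \textit{bounded
exchangeability}. Their main theorem attaches to each nontrivial bounded window
the law of one infinite exchangeable matrix. The point to be proved is that this
law belongs to the graph itself. The graph is an unlabelled object, and it can
be represented as an i.i.d.\ sample in many ways, with different numberings of
the vertices and different kernels. The original proof compares these
representations separately for each number $n$ of vertices, by disintegrating
the law of the labelled graph over that of the unlabelled one.

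We observe that $n=2$ is enough, and that only expectations are needed there. An
i.i.d.\ representation has a vertex law $\eta$ and a kernel $W$. Given that the
window holds two vertices, the mean vertex measure is $2\eta$ and the mean edge
measure is $2W\eta^{\otimes2}$. Neither mean refers to a numbering. All
representations therefore have the same $\eta$ and, up to a null set, the same
$W$, and so they generate the same infinite matrix.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{Bounded exchangeability.} We prove Theorem~21 of
\citet{RinkeWeber2026} under its original hypotheses
(Theorem~\ref{ThmMain}). Their argument uses a lifting lemma based on
Kolmogorov's extension theorem, a transfer theorem to realise an i.i.d.\
representation, and existence and uniqueness of a disintegration, together with
the action of the symmetric group on its fibres. Ours uses a random ordering of
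the vertices and two expectations. It also shows that the kernel is almost
everywhere unique on the window.

\item \textbf{Graphex exchangeability.} We prove their Theorem~16, on Poisson
graph processes with diffuse intensity, again under its original hypotheses
(Theorem~\ref{ThmGraphex}). Their argument uses a global isomorphism with an
interval, the multivariate Mecke equation and a martingale lemma on invariant
kernels. Ours applies one transformation per window and reads off the Fourier
coefficients of the kernel.
\end{enumerate}
No result of \citet{RinkeWeber2026} is used in the proofs. Their results on
Riemannian manifolds are not treated here.

\subsection{Literature}

The framework, the two theorems and the local graphon representation are due to
\citet{RinkeWeber2026}. The explicit matrix \eqref{EqMatrix} appears in their
proof, and they also begin the proof of their Theorem~16 by passing to the mean
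edge measure. We are not aware of a later proof of either theorem.

Jointly exchangeable arrays were characterised by \citet{Hoover1979} and
\citet{Aldous1981}. Sampling a graph from a kernel is a basic construction of
graph limit theory \citep{Lovasz2006}. Labelling an unlabelled graph uniformly
at random is likewise standard; see \citet{Diaconis2008}. It is implicit in the
uniform fibre measures of \citet{RinkeWeber2026}. We use it only to construct
one i.i.d.\ representation.

Exchangeable random measures in the plane were classified by
\citet{Kallenberg1990}, and they underlie the graphex models of
\citet{VeitchRoy2015} and \citet{CaronFox2017}. We do not need this
classification. Formulas for mean edge measures are routine; see
\citet{VeitchRoy2015} for edge counts and \citet{Bastian2022} for graphs built
from product random measures. In one variable, \citet[Theorem~2.15]{Nagel2016}
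shows that an exchangeable random measure with $\sigma$-finite mean has mean
proportional to the diffuse reference measure. Our Fourier argument is the
textbook proof that toral endomorphisms are ergodic
\citep[Chapter~1]{Walters1982}. The contribution of this note is thus the way
these familiar tools are combined.

\subsection{Outline}

Section~\ref{SectionGraphProcesses} recalls the model, proves two elementary
lemmas and derives the graphex theorem. Section~\ref{SectionExchangeability}
proves the main theorem and records the local graphon. It depends only on
Section~\ref{SubsectionFoundations}. Section~\ref{SectionConclusion} concludes.

\section{Graph Processes} \label{SectionGraphProcesses}

This section fixes the setting, which is that of \citet{RinkeWeber2026}. We
construct an i.i.d.\ representation on a bounded window, compute its first
moments, and apply the result to exchangeability of the edge measure.

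\subsection{Foundations} \label{SubsectionFoundations}

Let $S$ be a complete separable metric space. A \textit{window} is a bounded
Borel subset of $S$, and a measure is \textit{locally finite} if it is finite on
windows. We write $T\mu$ for the image of a measure $\mu$ under a map $T$, and
$\mu\vert_B\coloneqq\mu(\,\cdot\cap B)$. If $0<\mu(B)<\infty$, we put
$\mu_B\coloneqq\mu\vert_B/\mu(B)$. As in \citet{RinkeWeber2026}, the probability
space is assumed to carry any auxiliary independent variables that we need. A
\textit{kernel} is a symmetric measurable function $W\colon S^2\to[0,1]$.

\begin{definition} \label{DefGraphProcess}
A graph process connected by a kernel $W$ is a random measure on
$S^2\times\{0,1\}$ with a representation
\begin{equation} \label{EqRepresentation}
    \xi\overset{a.s.}{=}\sum_{i,j\le N}\delta_{(S_i,S_j,A_{ij})},
    \qquad N\in\nbb_0\cup\{\infty\},
\end{equation}
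of the following kind. The points $S_i$, $i\le N$, are distinct, and
$\nu\coloneqq\sum_{i\le N}\delta_{S_i}$ is locally finite. The adjacency matrix
$A$ is symmetric with zero diagonal. Given $(N,(S_k))$, its entries $A_{ij}$,
$i<j$, are independent and $\mathrm{Bernoulli}(W(S_i,S_j))$ distributed.

If moreover $S_1,S_2,\dots$ are i.i.d.\ with law $\eta$ and independent of $N$,
then \eqref{EqRepresentation} is an i.i.d.\ representation with parameters
$(\eta,W)$.
\end{definition}

We say that $\nu$ \textit{directs} $\xi$. The \textit{edge measure} is
$E_\xi(C)\coloneqq\xi(C\times\{1\})$, and the \textit{restriction} $\xi\vert_B$
is the restriction of $\xi$ to $B^2\times\{0,1\}$. Both $\nu$ and $E_\xi$ are
functions of $\xi$ alone, and do not depend on the representation.

A point process is \textit{mixed binomial}, based on a probability measure
$\mu$, if it has the law of $\sum_{i\le M}\delta_{Z_i}$, where the $Z_i$ are
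i.i.d.\ with law $\mu$ and independent of $M\in\nbb_0$. It is \textit{mixed
Poisson}, based on a locally finite measure $\mu$, if it is Poisson with
intensity $\theta\mu$ conditionally on a random variable $\theta\ge0$. In both
cases, for every window $B$ with $\mu(B)>0$,
\begin{equation} \label{EqBinomial}
    \nu\vert_B\mid(\nu(B)=n)\ \overset{d}{=}\ \sum_{i\le n}\delta_{X_i},
    \qquad X_1,X_2,\dots\text{ i.i.d.\ with law }\mu_B,
\end{equation}
whenever $\pbb(\nu(B)=n)>0$. In the binomial case, this is seen by conditioning
on $M$ and on the set of indices $i\le M$ with $Z_i\in B$. In the Poisson case,
given $\theta$, it is the usual description of a finite Poisson process
\citep[Chapter~3]{LastPenrose2017}; it survives averaging because $\mu_B$ does
not involve $\theta$.

One i.i.d.\ representation is now obtained by shuffling the vertices.

\begin{lemma} \label{LemShuffle}
Let $\xi$ be connected by $W$ and directed by a mixed Poisson or mixed binomial
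process based on $\mu$. For every window $B$ with $\mu(B)>0$, the restriction
$\xi\vert_B$ has an i.i.d.\ representation with parameters $(\mu_B,W)$.
\end{lemma}

\begin{proof}
Start from a representation \eqref{EqRepresentation} of $\xi$, and put
$K\coloneqq\nu(B)$. Using independent randomness, list the vertices in $B$ in
uniformly random order as $Y_1,\dots,Y_K$, and continue the sequence $(Y_k)$
with fresh independent points of law $\mu_B$. For $k,l\le K$, let $R_{kl}$
indicate an edge between $Y_k$ and $Y_l$. Then
$\xi\vert_B=\sum_{k,l\le K}\delta_{(Y_k,Y_l,R_{kl})}$.

An i.i.d.\ sample put in uniformly random order is again i.i.d. Hence, by
\eqref{EqBinomial}, the sequence $(Y_k)$ is i.i.d.\ with law $\mu_B$ given
$K=n$. This law does not depend on $n$, so $(Y_k)$ is independent of $K$.

Given $(N,(S_i))$, the ordering and the fresh points, the entries $R_{kl}$,
$k<l$, are independent $\mathrm{Bernoulli}(W(Y_k,Y_l))$ variables. This
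conditional law is a function of $(K,(Y_k))$, so it is also the conditional law
given $(K,(Y_k))$.
\end{proof}

The next lemma expresses the parameters of any i.i.d.\ representation through
$\xi$.

\begin{lemma} \label{LemMoments}
Let $B$ be a window, and suppose that $\xi\vert_B$ has an i.i.d.\ representation
with parameters $(\eta,W)$. If $\pbb(\nu(B)=n)>0$, then for all Borel sets
$D\subseteq S$ and $C\subseteq S^2$,
\begin{align}
    \ebb\bigl[\nu(D\cap B)\bigm|\nu(B)=n\bigr]&=n\,\eta(D), \label{EqVertexMean}\\
    \ebb\bigl[E_\xi(C\cap B^2)\bigm|\nu(B)=n\bigr]
        &=n(n-1)\int_C W\,d\eta^{\otimes2}. \label{EqEdgeMean}
\end{align}
\end{lemma}

\begin{proof}
The representation has $N=\nu(B)$ vertices. On $\{N=n\}$, the two random
variables equal $\sum_{i\le n}\mathbf 1_D(S_i)$ and
$\sum_{i\ne j\le n}A_{ij}\mathbf 1_C(S_i,S_j)$. Given $N=n$, each term of the
first sum has mean $\eta(D)$, and each term of the second has mean
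$\int_C W\,d\eta^{\otimes2}$.
\end{proof}

\subsection{Comparison to graphex models}

A random measure $\zeta$ on $S^2$ is \textit{jointly $\mu$-exchangeable} if
$(T\otimes T)\zeta\overset{d}{=}\zeta$ for every measurable $T\colon S\to S$
with $T\mu=\mu$. Here $(T\otimes T)(x,y)\coloneqq(Tx,Ty)$. This is the symmetry
of graphex models.

We use the isomorphism theorem for measures
\citep[Theorem~17.41]{Kechris1995}: between any two standard Borel spaces with
diffuse probability measures there is a measure-preserving Borel isomorphism. We
also use two standard facts from \citet[Chapters~2 and~5]{LastPenrose2017}. The
Laplace functional determines the law of a point process, and the image under
$T$ of a Poisson process with intensity $\mu$ is Poisson with intensity $T\mu$.

\begin{theorem} \label{ThmGraphex}
Let $\xi$ be a graph process connected by $W$ and directed by a Poisson process
$\nu$ with diffuse $\sigma$-finite intensity $\mu$. Then $E_\xi$ is jointly
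$\mu$-exchangeable if and only if $W$ is $\mu^{\otimes2}$-a.e.\ constant.
\end{theorem}

\begin{proof}
We may assume $\mu\ne0$. Since $\nu$ is locally finite, so is $\mu$. Fix windows
$B_m\uparrow S$ with $\mu(B_m)>0$.

Suppose that $E_\xi$ is jointly $\mu$-exchangeable, and let $B=B_m$. The Poisson
variable $\nu(B)$ satisfies $\ebb[\nu(B)(\nu(B)-1)]=\mu(B)^2$. By
Lemma~\ref{LemShuffle} and \eqref{EqEdgeMean}, the mean measure of $E_\xi$ on
$B^2$ is therefore $W\mu^{\otimes2}$. Use the isomorphism theorem to identify
$(B,\mu_B)$ with the circle $\tbb=\rbb/\zbb$ and its uniform law. Let $Tx=2x$ on
$B$, and $Tx=x$ off $B$. Then $T\mu=\mu$ and $T^{-1}B=B$, so $T\otimes T$
preserves the mean measure on $B^2$. That is,
\[
    \int_{\tbb^2}g(2z)\,W(z)\,dz=\int_{\tbb^2}g(z)\,W(z)\,dz
\]
for all bounded measurable $g$. Taking $g(z)=e^{-2\pi\mathrm{i}\,k\cdot z}$
gives $\widehat W(2k)=\widehat W(k)$ for $k\in\zbb^2$. For $k\ne0$, the
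Riemann--Lebesgue lemma yields
\[
    \widehat W(k)=\lim_{r\to\infty}\widehat W(2^rk)=0 .
\]
Thus $W$ is a.e.\ constant on each $B_m^2$. These sets increase to $S^2$ and
have positive measure, so the constants agree.

Conversely, suppose that $W=c$ a.e. Lemma~\ref{LemShuffle}, applied to each
$B_m$, shows that almost surely $W(S_i,S_j)=c$ for all pairs of distinct
vertices. For measurable $f\colon S^2\to\rbb_+$, conditioning on the vertices
gives
\[
    \ebb\, e^{-\int f\,dE_\xi}=\ebb\,\Phi_f(\nu),\qquad
    \Phi_f\Bigl(\sum_i\delta_{s_i}\Bigr)\coloneqq
    \prod_{i<j}\bigl(1-c+c\,e^{-f(s_i,s_j)-f(s_j,s_i)}\bigr),
\]
where the product does not depend on the enumeration. Replacing $f$ by
$f\circ(T\otimes T)$ turns $\Phi_f(\nu)$ into $\Phi_f(T\nu)$. If $T\mu=\mu$,
then $T\nu\overset{d}{=}\nu$. Hence $(T\otimes T)E_\xi$ and $E_\xi$ have the
same Laplace functional, and so the same law.
\end{proof}

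The theorem also holds if exchangeability is tested on bijections only. In that
case, identify $B$ with $\tbb^2$, and replace doubling by the automorphism with
matrix $L=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The same
computation gives $\widehat W(Lk,Ll)=\widehat W(k,l)$ for $k,l\in\zbb^2$. No
eigenvalue of $L$ is a root of unity, so every $(k,l)\ne0$ has an infinite
orbit, and again $\widehat W(k,l)=0$.

\section{Exchangeability} \label{SectionExchangeability}

We now prove the main theorem from Lemmas~\ref{LemShuffle}
and~\ref{LemMoments}. The infinite matrix is given by an explicit formula, from
which its graphon can be read off.

\subsection{Boundedly exchangeable graph processes}

For an infinite matrix $A$, write $A[n]\coloneqq(A_{ij})_{i,j\le n}$. The matrix
is \textit{jointly exchangeable} if, for every $n$, the law of $A[n]$ is
unchanged when the same permutation is applied to its rows and its columns. A
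window $B$ is \textit{nontrivial} if $\pbb(\nu(B)=0)<1$.

\begin{definition} \label{DefBounded}
A graph process is boundedly exchangeable if its directing process $\nu$ is
mixed Poisson or mixed binomial, and $\pbb(\nu(B)=n)>0$ for every nontrivial
window $B$ and every $n\ge1$.
\end{definition}

\begin{theorem} \label{ThmMain}
Let $\xi$ be a boundedly exchangeable graph process, and let $B$ be a nontrivial
window. There is an infinite jointly exchangeable matrix $A^B$, unique in
distribution, such that the adjacency matrix $(A,N)$ of every i.i.d.\
representation of $\xi\vert_B$ satisfies
\begin{equation} \label{EqMain}
    A\mid(N=n)\ \overset{d}{=}\ A^B[n],\qquad n\ge1.
\end{equation}
Moreover, if $\xi$ is connected by $W$ and $\nu$ is based on $\mu$, then the
parameters $(\eta,W')$ of every such representation satisfy $\eta=\mu_B$ and
$W'=W$ $\mu_B^{\otimes2}$-a.e.
\end{theorem}

\begin{proof}
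Since $B$ is nontrivial, $\mu(B)>0$. Let $X_1,X_2,\dots$ be i.i.d.\ with law
$\mu_B$. Independently of them, let $U_{ij}=U_{ji}$, $i\le j$, be i.i.d.\
uniform on $[0,1]$, and set
\begin{equation} \label{EqMatrix}
    A^B_{ij}\coloneqq\mathbf 1\{i\ne j\}\,\mathbf 1\{U_{ij}\le W(X_i,X_j)\}.
\end{equation}
Permuting the indices preserves the joint law of $(X_i)$ and $(U_{ij})$, so
$A^B$ is jointly exchangeable.

By Lemma~\ref{LemShuffle}, $\xi\vert_B$ has an i.i.d.\ representation with
parameters $(\mu_B,W)$. Take any i.i.d.\ representation, with parameters
$(\eta,W')$ and adjacency matrix $(A,N)$, and apply Lemma~\ref{LemMoments} to
both with $n=2$. The left-hand sides of \eqref{EqVertexMean} and
\eqref{EqEdgeMean} depend only on $\xi$. The first identity therefore gives
$\eta=\mu_B$. The second then gives
$\int_CW'\,d\mu_B^{\otimes2}=\int_CW\,d\mu_B^{\otimes2}$ for all Borel $C$, so
$W'=W$ $\mu_B^{\otimes2}$-a.e. Consequently, for every symmetric
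$a\in\{0,1\}^{n\times n}$ with zero diagonal,
\[
    \pbb(A=a\mid N=n)
    =\int\prod_{\substack{i<j\\a_{ij}=1}}W(x_i,x_j)
      \prod_{\substack{i<j\\a_{ij}=0}}\bigl(1-W(x_i,x_j)\bigr)\,
      \mu_B^{\otimes n}(dx)
    =\pbb\bigl(A^B[n]=a\bigr).
\]
This is \eqref{EqMain}. Finally, an i.i.d.\ representation exists and
$\pbb(N=n)>0$ for all $n\ge1$. Thus \eqref{EqMain} prescribes the law of every
$A^B[n]$, and hence the law of $A^B$.
\end{proof}

\subsection{Aldous--Hoover--Kallenberg representations}

We keep the assumptions and notation of Theorem~\ref{ThmMain}. Given $\nu(B)=2$,
the two vertices in $B$ are distinct and i.i.d.\ with law $\mu_B$, so $\mu_B$ is
diffuse. By the isomorphism theorem, there is a measurable
$f_B\colon[0,1]\to B$ that sends the uniform law to $\mu_B$. Any such map yields
a local graphon, as in \citet[Section~3.2]{RinkeWeber2026}.

\begin{corollary}
Put $W_B(u,v)\coloneqq\mathbf 1\{f_B(u)\ne f_B(v)\}\,W(f_B(u),f_B(v))$, and let
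$(U_i)$ be i.i.d.\ uniform on $[0,1]$ and independent of $(U_{ij})$. Then
\[
    A^B\overset{d}{=}\bigl(\mathbf 1\{U_{ij}\le W_B(U_i,U_j)\}\bigr)_{i,j\ge1}.
\]
\end{corollary}

\begin{proof}
Take $X_i=f_B(U_i)$ in \eqref{EqMatrix}. Almost surely these points are distinct
and every $U_{ii}$ is positive, so the two matrices coincide.
\end{proof}

\section{Conclusion} \label{SectionConclusion}

Both structural theorems of \citet{RinkeWeber2026} rest on one fact: in a window
with i.i.d.\ vertices, the kernel is a density of the mean edge measure, up to
normalisation. For a boundedly exchangeable process, this identifies the kernel
and with it the infinite matrix. For a Poisson process with diffuse intensity,
it converts exchangeability of the edge measure into invariance of a density
under the doubling map, which forces the density to be constant.

\end{document}
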